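\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\lc}{\underline c}
\newcommand{\uc}{\overline c}
\newcommand{\la}{\underline\alpha}
\newcommand{\ua}{\overline\alpha}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sat}{sat}

\title{Noise Exponents of Fault Estimation for Lipschitz Systems:\\ A Fixed-Point Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how accurately any causal method can estimate the states and faults of a Lipschitz system, when the noise is bounded by $\eps$, the actuator faults have a bounded rate and the sensor faults are arbitrary. The error is taken in the worst case over known, possibly time-varying nonlinearities with a prescribed structure. Assuming that the fault-augmented linear part is observable, we build a monotone piecewise affine map from the plant matrices. Its greatest fixed point gives an error bound $O(\eps^\alpha)$ for small Lipschitz constants. Its least fixed point, when positive, gives such a bound for every Lipschitz constant. A finite-dimensional observer with several learning rates achieves these bounds after a transient, with no matching condition. If the nonlinearities may have an arbitrarily short memory, or if the signals are complex, the two bounds are optimal in order among all estimators, for small and for large Lipschitz constants respectively. For real memoryless plants this converse can fail, and the exact exponent is left open. In all these classes, a subspace test decides whether the error tends to zero for every Lipschitz constant and settling time. Finally, we give real, memoryless, time-invariant plants of order $10m+6$ whose optimal error is of order $\eps^{1/2^{m+2}}$, and we show that computing the exponents is at least as hard as solving simple stochastic games.
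\end{abstract}

\section{Introduction}

A fault estimator should follow a changing fault quickly without amplifying noise. These demands conflict. A designer therefore needs to know how much of the remaining error is caused by the design method and how much is forced by the plant.

Several families of observers address the problem. Unknown input observers decouple the fault exactly, under a matching condition~\cite{hautus}. Fast adaptive observers track it by a law with a tunable learning rate~\cite{zhang}, and the fast adaptive unknown input observer (FAUIO) combines the two ideas~\cite{gao}. Mohite, Sheikh and Wagh~\cite{mohite} design an FAUIO for simultaneous actuator and sensor faults. They use the reformulated Lipschitz property~\cite{zemouche} to obtain a linear matrix inequality (LMI), and minimise a noise attenuation level subject to it. Their LMI requires the actuator faults to appear in the first derivative of the healthy outputs. Like other LMI designs~\cite{corless,annabi}, it bounds the performance of one observer structure and leaves open what other estimators could do. For general discrete-time systems, the existence of a robust unknown input estimator is characterised in~\cite{guo} by an incremental detectability property.

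The limit is classical for a chain of $r$ integrators driven by the fault. With noise of size $\eps$, the best error is of order $\eps^{1/(r+1)}$. This comes from the Landau--Kolmogorov inequality~\cite{kolmogorov}, and it is attained by sliding-mode and high-gain differentiators~\cite{levant,vasiljevic}. Bounds of the same kind hold for strongly observable linear systems~\cite{fridman} and single-output triangular systems~\cite{bernard}. Minimax exponents caused by singular sampling are studied in~\cite{baranowski}. For coupled nonlinear systems with several outputs, high-gain designs use different gains on different blocks~\cite{bornard,shim,farza}. We know of no earlier result that determines the unavoidable noise sensitivity of such systems.

The purpose of this article is to find the quantity that replaces the relative degree $r$ for the plant structure of~\cite{mohite}. The new effect is rectification. A nonlinearity can turn a fast error in its argument into a slow error of the same size, and the slow error can conceal a much larger fault. A linear time-invariant coupling cannot do this. Our approach has three steps:
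\begin{enumerate}
\item The error in the $i$th nonlinearity is treated as an unknown input of size $\eps^{c_i}$, and the resulting linear problem is solved up to a constant factor.
\item Requiring each nonlinearity to have the same error size as its argument gives an equation $c=\Phi(c)$.
\item Small perturbations of its extreme solutions produce both an observer and pairs of trajectories that no estimator can tell apart.
\end{enumerate}

The contributions, under an observability assumption on the linear part, are the following.
\begin{enumerate}[I)]
\item \emph{The exponents.} The greatest fixed point of $\Phi$ bounds the minimax error for small Lipschitz constants. The least one, if positive, bounds it for all constants. For nonlinearities with arbitrarily short memory, and for complex memoryless plants, these bounds are sharp for small and for large constants respectively (Theorem~\ref{thm:main}). An example shows that real memoryless plants must be excluded from this converse.
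\item \emph{Existence and design.} A subspace condition is necessary and sufficient for the error to vanish with $\eps$ for every Lipschitz constant and settling time (Theorem~\ref{thm:exist}). Linear filters and one copy of each nonlinearity achieve the upper bounds after a transient (Theorem~\ref{thm:obs}). Both statements cover real memoryless plants.
\item \emph{New phenomena.} For plants in observer form that satisfy the subspace condition, the exponents solve a linear program (Theorem~\ref{thm:lp}). The effective relative degree can be fractional, or exponential in the order of the plant, even for one fixed real memoryless nonlinearity. With redundant sensors, the exponents encode the values of stopping simple stochastic games (Theorem~\ref{thm:game}).
\end{enumerate}

We borrow the two-trajectory argument of optimal recovery~\cite{micchelli}, the exchange argument for degrees of determinants~\cite{murota}, and the idea of complementary filtering~\cite{higgins}. The subspace test extends Molinari's linear recursion~\cite{molinari}. Orders of magnitude were linked to stochastic games, for semidefinite programs, in~\cite{allamigeon}.

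Section~\ref{sec:pre} collects the tools. Section~\ref{sec:limit} derives the bounds on the minimax error, and Section~\ref{sec:obs} constructs the observer. Section~\ref{sec:ex} evaluates the exponents for several families of plants, and Section~\ref{sec:con} concludes.

\medskip\noindent\textbf{Notations:}
\begin{itemize}
\item $|\cdot|$ is the maximum norm, and vector inequalities are componentwise. For $\delta\ge0$, $|\xi|_{t,\delta}$ is the maximum of $|\xi|$ on $[\max(t-\delta,0),t]$.
\item $\partial=d/dt$. The degree of a rational function is that of its numerator minus that of its denominator.
\item If $r$ is the two-sided Laplace transform of a measure $k$, then $\|r\|_\sigma=\int\ee^{\sigma t}\,d|k|(t)$, and $r*w$ is the convolution of $k$ with $w$.
\item $\sat(a,b)$ is the projection of the scalar $a$ onto the disc of radius $b\ge0$ centred at $0$. It is $1$-Lipschitz in each argument.
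\item $X\lesssim Y$ means $X\le\kappa Y$, where $\kappa$ does not depend on $\eps$, on the vector $c$, on the filter rates or on the trajectory. $X\asymp Y$ means $X\lesssim Y\lesssim X$.
\item $D^\dagger$ is the Moore--Penrose inverse of $D$, and $\mathbf 1$ is the vector of ones.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

The first lemma is standard in behavioural systems theory~\cite{polderman}.

\begin{lem}\label{lem:smith}
Let $R$ be a real polynomial matrix, and let $b$ be a real polynomial row that is not of the form $qR$ with $q$ polynomial. Then there is an entire function $\varphi$, real on the real axis, with $R(\partial)\varphi=0$ and $b(\partial)\varphi\not\equiv0$.
\end{lem}
\begin{proof}
The Smith form reduces the claim to scalars $R,b$ such that $R$ does not divide $b$. If $R=0$, take a real exponential. Otherwise the remainder of $b$ modulo $R$ is nonzero and has lower degree than $R$. Choose the initial data of $R(\partial)\varphi=0$ so that this remainder does not annihilate $\varphi$ at $0$.
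\end{proof}

By Tarski's theorem~\cite{tarski}, an order-preserving map $\Phi$ of a box into itself has a least fixed point $\lc$ and a greatest fixed point $\uc$. Moreover, $\Phi(c)\le c$ implies $\lc\le c$, and $c\le\Phi(c)$ implies $c\le\uc$.

\begin{lem}\label{lem:fix}
Let $\Phi:[0,1]^m\to[0,1]^m$ be order-preserving, continuous and piecewise affine. There is $K$ such that, for all small $\eta>0$:
\begin{enumerate}[(a)]
\item some $c$ with $|c-\uc|\le K\eta$ satisfies, for each $i$, either $c_i=1$ or $c_i=\Phi_i(c)+\eta$;
\item if $\lc>0$, some $c$ with $|c-\lc|\le K\eta$ satisfies $\Phi(c)=c+\eta\mathbf 1$.
\end{enumerate}
\end{lem}
\begin{proof}
Take a fixed point of $\min(\Phi+\eta\mathbf 1,\mathbf 1)$ in the box $[\uc,\mathbf 1]$ for (a), and of $\max(\Phi-\eta\mathbf 1,0)$ in $[0,\lc]$ for (b). In both cases $|\Phi(c)-c|\le\eta$. On the box in question, $|\Phi(c)-c|$ vanishes only at the corner $c^*=\uc$ or $c^*=\lc$. Subdivide the box into finitely many polytopes on which this function is affine. For large $K$, the inequality $|c-c^*|\le K|\Phi(c)-c|$ holds at every vertex, and hence everywhere by convexity. In (b) it gives $c>0$ for small $\eta$, so the truncation at $0$ is inactive.
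\end{proof}

We also need low-pass filters $\psi_\beta$, with rates $\beta\ge\beta_0$, whose complements cancel prescribed poles. Fix a monic real polynomial $p$ of degree $n_p\ge1$ and an integer $\bar d\ge1$. Two families are used.
\begin{enumerate}[(F1)]
\item Fix $\sigma\ge1$, and put $\beta_0=2\sigma$ and $\|\cdot\|=\|\cdot\|_\sigma$. Divide $(s+\beta)^{n_p+\bar d}=a_\beta p+b_\beta$ with $\deg b_\beta<n_p$, and set $\psi_\beta=b_\beta/(s+\beta)^{n_p+\bar d}$.
\item Fix $T>0$, and put $\beta_0=1$ and $\|\cdot\|=\|\cdot\|_0$. Let $I$ be $[0,T/2]$ or $[-T/2,0]$. Let $\chi$ be the transform of a smooth real function $\chi_0$ of integral one supported in $I/n_p$. Set $1-\psi_\beta=\prod_\varrho\big(1-\chi((s-\varrho)/\beta)\big)$, where $\varrho$ runs over the roots of $p$ with multiplicity.
\end{enumerate}

\begin{lem}\label{lem:filter}
Let $r$ be a fixed rational function of degree $d\le\bar d$ such that $pr$ is a polynomial. For both families,
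\begin{gather*}
\|\psi_\beta r\|\lesssim\beta^d\ \text{ if $r$ is a polynomial},\qquad
\|(1-\psi_\beta)r\|\lesssim\beta^d\ \text{ if } d\le0,\\
\|(\psi_\beta-\psi_{\beta'})r\|\lesssim\beta^d+\beta'^{\,d}.
\end{gather*}
For (F2), the corresponding measures are supported in $I$.
\end{lem}
\begin{proof}
For (F1), substitute $s=\beta s'$. The polynomial $\beta^{-n_p}p(\beta s')$ is monic with bounded coefficients. Hence the quotient $\beta^{-\bar d}a_\beta(\beta s')$ and the remainder $\beta^{-n_p-\bar d}b_\beta(\beta s')$ have bounded coefficients. In the first two cases, the function therefore becomes $\beta^d$ times a proper function with denominator $(s'+1)^{n_p+\bar d}$ and bounded numerator coefficients. The norm becomes $\|\cdot\|_{\sigma/\beta}\le\|\cdot\|_{1/2}$, which proves these two bounds.

For (F2), $\chi((s-\varrho)/\beta)$ is the transform of $\beta\ee^{\varrho t}\chi_0(\beta t)$, whose $k$th derivative has $\mathcal L_1$ norm $O(\beta^k)$. The first bound follows because $\psi_\beta$ is a signed sum of nonempty products of such factors. Next, $\theta_\varrho=\big(1-\chi((s-\varrho)/\beta)\big)/(s-\varrho)$ is the transform of a uniformly bounded function supported in $I/(n_p\beta)$. Thus $\|\theta_\varrho\|\lesssim\beta^{-1}$, and also $\|s\theta_\varrho\|\lesssim1$. The second bound follows from $(1-\psi_\beta)r=pr\prod_\varrho\theta_\varrho$ and $\deg pr=n_p+d\le n_p$.

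For either family, the third bound follows from the second if $d\le0$. If $d>0$, split $r$ into its polynomial and strictly proper parts.
\end{proof}

\section{Bounds on the best attainable accuracy}\label{sec:limit}
\subsection{Problem statement}

Consider the system
\begin{equation}\label{eq:plant}
\begin{split}
\dot x&=Ax+Bu+\sum_{i=1}^mG_i\,g_i(t,H_ix)+E_ff_a+\omega_1,\\
y&=Cx+D_ff_s+\omega_2,
\end{split}
\end{equation}
with known input $u$, actuator fault $f_a$, sensor fault $f_s$ and noise $\omega=(\omega_1,\omega_2)$. The matrices are real, each $G_i$ is a column, the rows of $H_i$ are nonzero, and $D_f$ has full column rank or is absent. The scalar nonlinearities are known and satisfy
\begin{equation}\label{eq:lip}
|g_i(t,\xi)-g_i(t,\xi')|\le\ell\,|\xi-\xi'|_{t,\delta}
\end{equation}
for continuous signals $\xi,\xi'$, where $\ell>0$. All signals, including $t\mapsto g_i(t,\xi)$, are measurable and locally bounded. We distinguish three classes:
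\begin{itemize}
\item[(R)] Real signals and $\delta=0$. This is the model of~\cite{mohite}, with time dependence allowed and noise in every equation.
\item[(M)] Real signals and a fixed, arbitrarily small $\delta>0$. The nonlinearities may have a short memory, such as a delay.
\item[(C)] Complex signals and $\delta=0$. Such a plant is a real memoryless plant of twice the order, with two identical axes coupled through the nonlinearities.
\end{itemize}

A trajectory is \emph{admissible} if $f_a$ is Lipschitz with $|\dot f_a|\le1$, and $|\omega|\le\eps$, where $0<\eps<1$. No bound is placed on $f_s$ or on the initial values. Put $z=(x,f_a)$, of dimension $N$. Let the rows of $\Pi$ be an orthonormal basis of $(\im D_f)^\perp$, and define
\[
\cA=\begin{bmatrix}A&E_f\\0&0\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B\\0\end{bmatrix},\quad
\cG_i=\begin{bmatrix}G_i\\0\end{bmatrix},\quad
\cG_0=\begin{bmatrix}0\\\mathbb I\end{bmatrix},\quad
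\cH_i=[H_i\ \ 0],\quad \cC=[\Pi C\ \ 0].
\]

\begin{assum}\label{as:obs}
The pair $(\cA,\cC)$ is observable.
\end{assum}

An \emph{estimator} is any rule that computes an estimate at time $t$ from $u$ and $y$ on $[0,t]$. It may depend on $g$ and $\eps$. For a real row $h\ne0$ and a settling time $T>0$, the minimax error is
\begin{equation}\label{eq:minimax}
\cE_h(\eps)=\sup_{g}\ \inf_{\text{estimators}}\ \sup_{\text{admissible}}\ \sup_{t\ge T}\,|hz(t)-\widehat{hz}(t)|,
\end{equation}
where $g$ ranges over the nonlinearities of the chosen class that satisfy~\eqref{eq:lip}. This covers states and actuator faults. It also covers sensor faults up to $O(\eps)$, since $f_s=D_f^\dagger(y-Cx-\omega_2)$. The aim of this section is to find the order of $\cE_h(\eps)$ as $\eps\to0$.

\subsection{Fixed-point formulation}

The difference $e$ of two trajectories with the same data satisfies
\begin{equation}\label{eq:err}
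M(\partial)e=\Gamma w,\qquad
M(s)=\begin{bmatrix}s\mathbb I-\cA\\\cC\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}\cG_1&\cdots&\cG_m&\cG_0&\mathbb I&0\\0&\cdots&0&0&0&\mathbb I\end{bmatrix}.
\end{equation}
Here $w_1,\dots,w_m$ are the differences of the nonlinearities. The columns $\Gamma_j$ in the block of $\cG_0$ are the \emph{fault columns}, and those in the last two blocks are the \emph{noise columns}. We extend each $c\in[0,1]^m$ by $c_j=0$ on the fault columns and $c_j=1$ on the noise columns. Thus $|w_j|\lesssim\eps^{c_j}$ for $j>m$.

A \emph{formula} for $h$ is a real rational row $q$ with $qM=h$. It expresses $he$ as $q\Gamma w$. If $w_j$ has size $\eps^{c_j}$ and frequency $\eps^{-\tau}$, the resulting bound on $he$ has the exponent
\[
v(q;c,\tau)=\min_{j:\,q\Gamma_j\ne0}\big(c_j-\tau\deg q\Gamma_j\big),
\]
which we call the \emph{value} of $q$. Define
\begin{gather}
\phi_h(c,\tau)=\sup_q v(q;c,\tau),\qquad \phi^0_h(c)=\max_{q\text{ polynomial}}v(q;c,0),\notag\\
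\Phi_h(c)=\min\Big\{\phi_h^0(c),\ \min_{0\le\tau\le1}\phi_h(c,\tau)\Big\}.\label{eq:Phi}
\end{gather}
In words, an adversary chooses the time scale and the estimator chooses the best formula for it. The term $\phi_h^0$ accounts for the unknown initial state.

Polynomial formulas exist by Assumption~\ref{as:obs}. The strictly proper formula $q_\infty=[h(s\mathbb I-\cA)^{-1}\ \ 0]$ shows that
\begin{equation}\label{eq:tau}
\phi_h(c,\tau)\ge\tau.
\end{equation}
Hence $0\le\Phi_h\le1$. The next lemma shows that finitely many formulas suffice, and that each best formula comes with a signal for which it is tight.

\begin{lem}\label{lem:dual}
There is a finite list of triples, each consisting of a formula $q$ for $h$, an index $j$ and a real rational solution of $Me=\Gamma w$ with $he\ne0$, such that for every $c$ and $\tau\ge0$ one of the triples satisfies
\[
\phi_h(c,\tau)=v(q;c,\tau)=c_j-\tau\deg he,\qquad c_j-\tau\deg w_k\ge c_k\ \text{ whenever }w_k\ne0.
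\]
\end{lem}
\begin{proof}
Let $\mathcal S$ be the solution space of $Me=\Gamma w$ over $\mathbb R(s)$. Since $w$ determines $e$, the coordinates $w_k$ span the dual of $\mathcal S$. For each index set $S$ that gives a basis of the dual, let $\Delta_S$ be the determinant of these coordinates on a fixed basis of $\mathcal S$. Choose $S$ to maximise $\tau\deg\Delta_S+\sum_{j\in S}c_j$, and let $(e^j,w^j)_{j\in S}$ be the dual basis. For $k\notin S$, Cramer's rule gives $w^j_k=\pm\Delta_{S-j+k}/\Delta_S$. Maximality then gives $c_j-\tau\deg w_k^j\ge c_k$ whenever $w_k^j\neq0$. For $k\in S$ this is trivial.

On $\mathcal S$ we have $he=rw$, where $r_j=he^j$ for $j\in S$ and $r_j=0$ otherwise. Thus $[h\ \ {-r}]$ annihilates the kernel of $[M\ \ {-\Gamma}]$, so some $q$ satisfies $qM=h$ and $q\Gamma=r$. Let $j$ attain the minimum in $v(q;c,\tau)$. For any formula $q'$, the identity $he^j=q'\Gamma w^j$ gives an index $k$ with $\deg he^j\le\deg q'\Gamma_k+\deg w_k^j$. Therefore
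\[
v(q';c,\tau)\le c_k+\tau\deg w^j_k-\tau\deg he^j\le c_j-\tau\deg he^j=v(q;c,\tau).
\]
Finally, there are only finitely many pairs $(S,j)$.
\end{proof}

By Lemma~\ref{lem:dual}, $\phi_h$ is a finite maximum of finite minima of affine functions with integer coefficients. So is $\phi_h^0$. Hence $\Phi_h$ is continuous and piecewise affine with rational data. It is also order-preserving and $1$-Lipschitz. Define $\Phi:[0,1]^m\to[0,1]^m$ by letting $\Phi_i(c)$ be the minimum of $\Phi_h(c)$ over the rows $h$ of $\cH_i$. With $\lc$ and $\uc$ its extreme fixed points, put
\begin{equation}\label{eq:alpha}
\la_h=\Phi_h(\lc)\ \le\ \ua_h=\Phi_h(\uc).
\end{equation}
These numbers are rational, because $\lc$ and $\uc$ are vertices of rational polytopes of fixed points. They depend only on the matrices.

We now join the best formulas for the different time scales. Given $c$, let $q_0$ be a polynomial formula attaining $\phi_h^0(c)$. Choose $0=\tau_0<\dots<\tau_L=1$ so that one formula $q_k$ of Lemma~\ref{lem:dual} attains $\phi_h(c,\cdot)$ on all of $[\tau_{k-1},\tau_k]$. The number $L$ is bounded independently of $c$. Since $v(q_0;c,0)$ depends only on $c$ and the support of $q_0\Gamma$, all these formulas can be drawn from one finite list, to which we add $q_\infty$. Let $p$ be a common denominator of the list, and let $\bar d$ bound its degrees. With $\beta_k=\beta_0\eps^{-\tau_k}$, set
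\begin{equation}\label{eq:Q}
Q_h=\psi_{\beta_0}q_0+\sum_{k=1}^L(\psi_{\beta_k}-\psi_{\beta_{k-1}})q_k+(1-\psi_{\beta_L})q_\infty .
\end{equation}
The weights sum to one. By Lemma~\ref{lem:filter}, the three kinds of terms contribute to $\eps^{c_j}\|Q_h\Gamma_j\|$ at most constant multiples of
\[
\eps^{\phi_h^0(c)},\qquad \eps^{\phi_h(c,\tau_k)}+\eps^{\phi_h(c,\tau_{k-1})},\qquad \eps,
\]
respectively. Thus, for both filter families,
\begin{equation}\label{eq:Qbound}
Q_hM=h,\qquad \sum_j\eps^{c_j}\|Q_h\Gamma_j\|\lesssim\eps^{\Phi_h(c)}.
\end{equation}

\begin{lem}\label{lem:window}
There is $\kappa_1$ such that, for all $c$, $\eps$ and $t\ge T$, every solution of~\eqref{eq:err} on $[0,t]$ satisfies
\[
\sup_{[0,t]}|he|\le\kappa_1\eps^{\Phi_h(c)}\,U,\qquad U=\max_j\eps^{-c_j}\|w_j\|_{\mathcal L_\infty[0,t]}.
\]
\end{lem}
\begin{proof}
Use (F2). The identity $Q_hM=h$ gives $he=Q_h\Gamma*w$ almost everywhere on $(T/2,t)$ if $I=[0,T/2]$, and on $(0,t-T/2)$ if $I=[-T/2,0]$. The closures of these two intervals cover $[0,t]$. Apply~\eqref{eq:Qbound} and the continuity of $e$.
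\end{proof}

For the converse, all the arguments $\cH_ie$ must be large together and at all times.

\begin{lem}\label{lem:witness}
Consider class (M) or (C), nonzero rows $h_1,\dots,h_R$, and $0<T'<\infty$. There is $\kappa_2$ such that, for all $c$ and $\eps$, system~\eqref{eq:err} has a smooth solution with
\[
|w_j(t)|\le\kappa_2\eps^{c_j},\qquad |h_ke|_{t,\delta}\ge\eps^{\Phi_{h_k}(c)}
\]
for all $j$, $k$ and $t\in[0,T']$. If $\Phi_{h_k}=\min_\tau\phi_{h_k}$ for all $k$, then $T'=\infty$ is allowed.
\end{lem}
\begin{proof}
Call a scalar signal \emph{$\gamma$-steady} if $|\xi|_{t,\delta}\ge\gamma\sup_{[0,T']}|\xi|$ for all $t\in[0,T']$. For each $k$, we first find a solution $(e^k,w^k)$ such that $|w^k_j|\lesssim\eps^{c_j}$ for all $j$, $\sup|h_ke^k|\gtrsim\eps^{\Phi_{h_k}(c)}$, and every $h_le^k$ is $\gamma$-steady. The constant $\gamma\in(0,1]$ will not depend on $c$ or $\eps$.

Suppose that $\Phi_{h_k}(c)=\phi_{h_k}(c,\tau)$ for some $\tau$. Take the triple of Lemma~\ref{lem:dual}, put $\lambda=\lambda_*\eps^{-\tau}$, and use the signal
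\[
\eps^{c_j}\big(e(\ii\lambda),w(\ii\lambda)\big)\,\ee^{\ii\lambda t+\ii\pi/4},
\]
or its real part in class (M). Only finitely many nonzero real rational functions $r$ occur as entries or as $h_le$. For a large fixed $\lambda_*$, each of them satisfies $|r(\ii\lambda)|\asymp\lambda^{\deg r}$, and $\arg r(\ii\lambda)$ is close to a multiple of $\pi/2$. Lemma~\ref{lem:dual} now gives the required amplitudes. In class (C), the signals have constant modulus. In class (M), they have at least half their amplitude at $t=0$, and they reach it in every interval of length $\delta$ once $\lambda_*\delta\ge\pi$. So they are $\frac12$-steady.

Otherwise $\Phi_{h_k}(c)=\phi^0_{h_k}(c)=:a$. Let $Z=\{j:c_j\le a\}$. No polynomial formula for $h_k$ annihilates all the columns $\Gamma_Z$. Lemma~\ref{lem:smith}, applied to $[M\ \ {-\Gamma_Z}]$ and $[h_k\ \ 0]$, gives an entire solution with $w_j=0$ outside $Z$ and $h_ke\not\equiv0$. Those $h_le$ that are not identically zero have isolated zeros. In class (C), shift time by an imaginary constant so that none of these zeros is real. In class (M), shift it by a real constant so that none is at $0$. Then $|h_le|_{t,\delta}$ is continuous and positive on $[0,T']$ for these $l$. Multiply the solution by $\eps^a$. The constants are uniform because there are finitely many pairs $(k,Z)$.

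It remains to add the $R$ solutions without cancellation. Put $X_{lk}=\sup|h_le^k|$ and $\Lambda=2R/\gamma$. Choose $\theta_1,\dots,\theta_R$ successively from $\{1,\Lambda,\dots,\Lambda^{2R^2}\}$ so that, for each $l$, any two of the nonzero numbers $\theta_kX_{lk}$ differ by a factor of at least $\Lambda$. This is possible because each earlier pair $(l,k')$ excludes at most two choices. For $e=\sum_k\theta_ke^k$, the largest term dominates:
\[
|h_le|_{t,\delta}\ge(\gamma-R/\Lambda)\max_k\theta_kX_{lk}\ge\tfrac{\gamma}{2}X_{ll}.
\]
Multiplication by a constant finishes the proof.
\end{proof}

The last step turns such a solution into a trajectory of the nonlinear plant.

\begin{lem}\label{lem:real}
Let $(e,w)$ be a smooth solution of~\eqref{eq:err} on $[0,T']$ with $|w_j|\le\kappa\eps^{c_j}$ for $j>m$. Suppose that each $i\le m$ satisfies either $|w_i(t)|\le\ell|\cH_ie|_{t,\delta}$ for all $t$, or $|w_i|\le\kappa\eps$. Then there is $\vartheta>0$, depending only on $\kappa$ and the matrices, and a nonlinearity satisfying~\eqref{eq:lip}, for which $z=\vartheta e$ and $z=0$ are both admissible on $[0,T']$ with $u=0$ and $y=0$.
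\end{lem}
\begin{proof}
In the first case set $g_i(t,\xi)=\sat(\vartheta w_i(t),\ell|\xi|_{t,\delta})$, and set it to zero after $T'$. This function satisfies~\eqref{eq:lip}, vanishes at $\xi=0$, and equals $\vartheta w_i$ along $\vartheta\cH_ie$. In the second case set $g_i=0$ and include $\vartheta G_iw_i$ in $\omega_1$. The other inputs of the differential equation in~\eqref{eq:err} go into $\omega_1$ and $\dot f_a$. The choices $\omega_2=-\Pi^\top\cC z$ and $f_s=-D_f^\dagger Cx$ give $y=0$. For small $\vartheta$, the trajectory is admissible.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:obs} hold, and fix $h\ne0$, $T>0$ and the class. There are $\ell_0,\ell_1>0$ such that the following bounds hold for each fixed $\ell$ and all sufficiently small $\eps$.
\begin{enumerate}[(a)]
\item In classes (R), (M) and (C), $\cE_h(\eps)\lesssim\eps^{\ua_h}$ if $\ell\le\ell_0$. If $\lc>0$, then $\cE_h(\eps)\lesssim\eps^{\la_h}$ for every $\ell$.
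\item In classes (M) and (C), $\cE_h(\eps)\gtrsim\eps^{\ua_h}$ for every $\ell>0$, and $\cE_h(\eps)\gtrsim\eps^{\la_h}$ if $\ell\ge\ell_1$.
\end{enumerate}
In particular, if $\lc=\uc>0$, then in classes (M) and (C) we have $\cE_h(\eps)\asymp\eps^{\alpha_h}$ for every $\ell>0$ and $T>0$, where $\alpha_h=\la_h=\ua_h$.
\end{thm}
\begin{proof}
(a) At time $t\ge T$, let the estimator return $hz(t)$ for any admissible trajectory that fits the data on $[0,t]$. Its difference from the true trajectory solves~\eqref{eq:err}, with $|w_j|\le\kappa_0\eps^{c_j}$ for $j>m$ and a fixed $\kappa_0$. Take $\kappa_1$ valid for $h$ and for all rows of the $\cH_i$. Suppose that
\begin{equation}\label{eq:sg}
\ell\kappa_1\eps^{\Phi_i(c)-c_i}\le\tfrac12,\qquad i=1,\dots,m.
\end{equation}
Then~\eqref{eq:lip} and Lemma~\ref{lem:window} give $U\le\max(\kappa_0,U/2)$. As $U$ is finite, $U\le\kappa_0$, and so $\cE_h\le\kappa_0\kappa_1\eps^{\Phi_h(c)}$.

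If $\ell\le\ell_0=1/(2\kappa_1)$, then $c=\uc$ satisfies~\eqref{eq:sg}. If $\lc>0$ and $\ell$ is arbitrary, define $\eta$ by $\eps^\eta=1/(2+2\ell\kappa_1)$, so that $\eta\to0$ with $\eps$. The vector $c$ of Lemma~\ref{lem:fix}(b) satisfies~\eqref{eq:sg}, and
\[
\eps^{\Phi_h(c)}\le\eps^{\la_h-K\eta}=(2+2\ell\kappa_1)^K\eps^{\la_h}.
\]

(b) Apply Lemma~\ref{lem:witness} to $h$ and the rows of the $\cH_i$, with $T'=T+\delta$. Suppose that, for each $i$,
\begin{equation}\label{eq:lg}
c_i=1\quad\text{or}\quad\kappa_2\eps^{c_i-\Phi_i(c)}\le\ell .
\end{equation}
Lemma~\ref{lem:real} then gives two admissible trajectories with the same data. Their values of $hz$ differ by at least $\vartheta\eps^{\Phi_h(c)}$ at some time in $[T,T+\delta]$. Every estimator errs by at least half of this on one of them.

If $\ell\ge\ell_1=\kappa_2$, then $c=\lc$ satisfies~\eqref{eq:lg}. For arbitrary $\ell>0$, put $\eps^\eta=\min(1/2,\ell/\kappa_2)$. The vector $c$ of Lemma~\ref{lem:fix}(a) satisfies~\eqref{eq:lg}, and $\eps^{\Phi_h(c)}\ge\eps^{\ua_h+K\eta}\gtrsim\eps^{\ua_h}$.
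\end{proof}

Whether the error tends to zero can be decided without computing $\Phi$. For a subspace $\cV\subseteq\mathbb R^N$, put
\[
\cV^+=\cV+\im\cG_0+\sum_{i:\,\cH_i\cV\ne0}\im\cG_i .
\]
Call $\cV$ \emph{hidden} if $\cV\subseteq\ker\cC$ and $\cA\cV\subseteq\cV^+$. A nonlinearity thus counts as an unknown input only when its argument varies along $\cV$. The recursion
\begin{equation}\label{eq:rec}
\cV_0=\ker\cC,\qquad\cV_{k+1}=\cV_k\cap\cA^{-1}\cV_k^+
\end{equation}
is stationary after at most $N$ steps. Since $\cV\mapsto\cV^+$ is monotone, $\cV_N$ is the largest hidden subspace.

\begin{thm}\label{thm:exist}
In each of the classes (R), (M) and (C), we have $\cE_h(\eps)\to0$ for all $h$, $\ell$ and $T$ if and only if $\cV_N=0$. In that case Assumption~\ref{as:obs} holds, $\lc\ge2^{-N}\mathbf 1$, and $\la_h\ge2^{-N}$ for all $h$.
\end{thm}
\begin{proof}
Let $\cV_N=0$. The unobservable subspace is hidden, so Assumption~\ref{as:obs} holds. We show by induction that $h\cV_k=0$ implies $\Phi_h(\lc)\ge2^{-k}$. For $k=0$ we have $h=a\cC$, and the formula $[0\ \ a]$ has value $1$.

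If $h\cV_{k+1}=0$, then $h=h'+h''\cA$ with $h'\cV_k=0$ and $h''\cV_k^+=0$. Let $q'$ and $q''$ be formulas for $h'$ and $h''$, taking the zero formula for a zero row. Then
\[
q=q'+sq''-[h''\ \ 0]
\]
is a formula for $h$, and it is polynomial if $q'$ and $q''$ are. Its last term involves only noise columns and columns $i\le m$ with $\cH_i\cV_k=0$. For the latter, $\lc_i=\Phi_i(\lc)\ge2^{-k}$ by induction. The value of a sum is at least the least value of its terms. With~\eqref{eq:tau}, this gives
\[
\phi_h^0(\lc)\ge2^{-k},\qquad\phi_h(\lc,\tau)\ge\max(2^{-k}-\tau,\tau)\ge2^{-k-1}.
\]
The case $k=N$ and Theorem~\ref{thm:main}(a) prove sufficiency and the bounds.

Now let $\cV\ne0$ be hidden. Choose linear maps $F_0,\dots,F_m$ on $\cV$ such that $\cA+\sum_{i=0}^m\cG_iF_i$ maps $\cV$ into itself, with $F_i=0$ whenever $i\ge1$ and $\cH_i\cV=0$. Choose $0\ne e(0)\in\cV$ with $\cH_ie(0)\ne0$ for all the other $i\ge1$, and let $e$ follow this linear flow. For small $T$ and large $\ell$, we have $|F_ie|\le\ell|\cH_ie|$ on $[0,T]$ for all $i\ge1$. No noise is used, so Lemma~\ref{lem:real} applies with $\vartheta$ independent of $\eps$. Since $e(T)\ne0$, some $\cE_h$ is bounded away from zero.
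\end{proof}

For a linear plant ($m=0$), the same induction gives $\phi_h\ge\max(1-N\tau,\tau)$, and hence exponents of at least $1/(N+1)$. Section~\ref{sec:ex} shows that exponentially small exponents do occur for nonlinear plants.

\section{A multi-rate observer design}\label{sec:obs}
\subsection{Problem formulation}

The estimator in Theorem~\ref{thm:main} searches over trajectories. We now replace it by a differential equation. Build the filters~\eqref{eq:Q} from the rational family (F1), and let $Q_{\cH_i}$ stack the filters for the rows of $\cH_i$. The observer starts from rest and is given by
\begin{equation}\label{eq:obs}
\zeta=\begin{bmatrix}\mathcal Bu+\sum_{i=1}^m\cG_i\,g_i(t,\hat\xi_i)\\ \Pi y\end{bmatrix},\qquad
\hat\xi_i=Q_{\cH_i}*\zeta,\qquad\widehat{hz}=Q_h*\zeta .
\end{equation}
Several rows $h$ can share the same $\hat\xi_i$, so states and faults are estimated together.

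Since $p$ divides the numerator of $1-\psi_\beta$, the only poles of the filters are the points $-\beta_k$. The $\beta_k$ play the role of the learning rate in~\cite{zhang,mohite}. Since $\deg\psi_\beta<-\bar d$, the filters are strictly proper. The observer therefore has no algebraic loop and uses no derivative of $y$. By~\eqref{eq:lip} it has a unique global solution, and its order is bounded independently of $\eps$.

Besides a pointwise bound, we seek an $\mathcal H_\infty$ criterion of the kind used in~\cite{mohite}, with separate gains for the fault rate and the noise:
\begin{equation}\label{eq:hinf}
\|hz-\widehat{hz}\|_{\mathcal L_2}\le\gamma_f\|\dot f_a\|_{\mathcal L_2}+\gamma_\omega\|\omega\|_{\mathcal L_2}+\nu|z(0)| .
\end{equation}
The converse for~\eqref{eq:hinf} needs the following property, which Section~\ref{sec:form} verifies for plants in observer form.

\begin{assum}\label{as:pers}
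The identity $\Phi_{h'}=\min_\tau\phi_{h'}$ holds for $h'=h$ and for every row $h'$ of the $\cH_i$.
\end{assum}

\subsection{Observer synthesis}

Put $w_i=g_i(t,\cH_iz)-g_i(t,\hat\xi_i)$, and let the other entries of $w$ be $\dot f_a$, $(\omega_1,0)$ and $-\Pi\omega_2$. Then $M(\partial)z=\zeta+\Gamma w$ for $t>0$. Split $Q_h=[Q'\ \ Q'']$ according to the blocks of $M$, and let $k_h$ be the impulse response of $Q'$. From $Q_hM=h$ we obtain
\begin{equation}\label{eq:obserr}
hz-\widehat{hz}=Q_h\Gamma*w+k_h(t)z(0).
\end{equation}
The noise columns of $\Gamma$ form an identity matrix, so~\eqref{eq:Qbound} gives $\|Q_h\|_\sigma\lesssim\eps^{\Phi_h(c)-1}$. The same bound holds for $sQ'=h+Q'\cA-Q''\cC$. Hence
\[
|k_h(t)|\le\int_t^\infty|\dot k_h|\lesssim\eps^{\Phi_h(c)-1}\ee^{-\sigma t}.
\]

Fix $t$. Let $\|w\|_*$ be the essential supremum of $\ee^{-\sigma(t-t')}|w(t')|$ over $t'\in[0,t]$. If $\delta=0$, it may also denote the norm of $\mathcal L_2[0,t]$. In both cases, a causal filter $r$ satisfies $\|r*w\|_*\le\|r\|_\sigma\|w\|_*$. Put
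\[
U=\max_j\eps^{-c_j}\|w_j\|_*,\qquad U_0=\max_{j>m}\eps^{-c_j}\|w_j\|_*,\qquad Y=\eps^{-1}|z(0)|\,\|\ee^{-\sigma(\cdot)}\|_* .
\]
Applying~\eqref{eq:obserr} to $h$ and to the rows of the $\cH_i$, we find a constant $\kappa_3$, independent of $\ell$, $c$, $\eps$ and $t$, such that
\begin{equation}\label{eq:loop}
\|hz-\widehat{hz}\|_*\le\kappa_3\eps^{\Phi_h(c)}(U+Y),\qquad
\|w_i\|_*\le\ell\kappa_3\eps^{\Phi_i(c)}(U+Y).
\end{equation}
The factor $\ee^{\sigma\delta}$ caused by the memory is included in $\kappa_3$. When $\lc>0$, the parameters are chosen as follows:
\begin{enumerate}
\item List the formulas used in~\eqref{eq:Q}, and form $\Phi$ from~\eqref{eq:Phi}.
\item Define $\eta$ by $\eps^\eta=1/(2+2\ell\kappa_3)$, and take $c$ from Lemma~\ref{lem:fix}(b).
\item Find the points $\tau_k$, set $\beta_k=2\sigma\eps^{-\tau_k}$, and form~\eqref{eq:Q}.
\end{enumerate}

\begin{thm}\label{thm:obs}
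Let Assumption~\ref{as:obs} hold, let $\lc>0$, and put $\alpha=\la_h$. Fix $\ell>0$ and $\sigma\ge1$, and let $\eps$ be small.
\begin{enumerate}[(a)]
\item In classes (R), (M) and (C), observer~\eqref{eq:obs} satisfies, along every admissible trajectory,
\[
|hz(t)-\widehat{hz}(t)|\lesssim\eps^\alpha\big(1+\eps^{-1}\ee^{-\sigma t}|z(0)|\big),\qquad t\ge0 .
\]
\item In classes (R) and (C), it satisfies~\eqref{eq:hinf} with $\gamma_f\lesssim\eps^\alpha$ and $\gamma_\omega,\nu\lesssim\eps^{\alpha-1}$.
\item In class (C), suppose also that $\lc=\uc$, $\alpha>0$ and Assumption~\ref{as:pers} holds. Suppose that, for every $g$, some estimator satisfies~\eqref{eq:hinf} with the same $\gamma_f,\gamma_\omega$ and some $\nu$. If $\gamma_f>0$ is small, then
\[
\gamma_\omega\gtrsim\gamma_f^{-\rho},\qquad\rho=1/\alpha-1 .
\]
Thus the trade-off in (b) is optimal in order.
\end{enumerate}
For sufficiently small $\ell$, the choice $c=\uc$ gives (a) and (b) with $\alpha=\ua_h$, whether or not $\lc>0$.
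\end{thm}
\begin{proof}
For either choice of $c$, the second bound in~\eqref{eq:loop} gives $U\le\max\{U_0,(U+Y)/2\}$. Hence $U\le U_0+Y$. As in Theorem~\ref{thm:main}, $\eps^{\Phi_h(c)}\lesssim\eps^\alpha$. The weighted supremum norm now gives (a). The $\mathcal L_2$ norm gives (b) as $t\to\infty$.

For (c), repeat the proof of Theorem~\ref{thm:main}(b) with $T'=\infty$. For each small $\eps$, it gives a nonlinearity and an admissible trajectory with zero data and $|hz(t)|\ge\kappa_4\eps^\alpha$ for all $t$, where $\kappa_4>0$ is fixed. Criterion~\eqref{eq:hinf} for the zero trajectory forces the estimate from zero data to vanish almost everywhere. Switch off $\dot f_a$ and $\omega$ after time $t$. By causality,
\[
\kappa_4\eps^\alpha\sqrt t\le(\gamma_f+\gamma_\omega\eps)\sqrt t+\nu|z(0)|.
\]
Let $t\to\infty$, and then choose $\eps$ so that $\kappa_4\eps^\alpha=2\gamma_f$.
\end{proof}

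For the fault at the end of a chain of $r$ integrators, $\rho=r$. We therefore call $1/\alpha-1$ the \emph{effective relative degree}.

\section{Evaluating the exponents}\label{sec:ex}

Noise terms are present but not displayed in this section. Two observations simplify the computations. First, if $M$ and $\Gamma$ split into independent blocks and $h$ belongs to one block, only that block matters: deleting the other entries of a formula leaves a formula and does not lower its value. Second, suppose that every formula is an affine combination, over $\mathbb R(s)$, of formulas $q^1,\dots,q^k$ whose rows $q^l\Gamma$ have disjoint supports. Some coefficient of such a combination has nonnegative degree, and so
\begin{equation}\label{eq:disjoint}
\phi_h(c,\tau)=\max_l v(q^l;c,\tau).
\end{equation}

\subsection{Plants in observer form}\label{sec:form}

Consider several integrator chains, indexed by $\iota$, with arbitrary nonlinear couplings:
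\begin{equation}\label{eq:form}
\dot x_{\iota,k}=x_{\iota,k+1}+g_{\iota,k}\big(t,(x_l)_{l\in\mathcal N_{\iota,k}}\big),\quad 1\le k\le r_\iota,\qquad
x_{\iota,r_\iota+1}=f_{a,\iota},\qquad y_\iota=x_{\iota,1}.
\end{equation}
Here $\mathcal N_{\iota,k}$ is a set of state indices, and $g_{\iota,k}$ is absent if this set is empty. Assumption~\ref{as:obs} holds.

Fix a chain of length $r$. Number its equations $1,\dots,r+2$, beginning with the output and ending with the equation for $\dot f_{a,\iota}$. Let $b_j$ be the least exponent entering equation $j$. Then $b_1=1$ and $b_{r+2}=0$, while $b_{k+1}=c_{\iota,k}$, or $1$ if $g_{\iota,k}$ is absent.

The formulas for the $k$th coordinate form an affine line. One of them uses the equations $j\le k$, and another uses the equations $j>k$. Both have coefficients $\pm s^{k-j}$. By~\eqref{eq:disjoint},
\[
\phi(c,\tau)=\min_{j\le k<j'}\max\big\{b_j-(k-j)\tau,\ b_{j'}+(j'-k)\tau\big\}.
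\]
If $b_j\ge b_{j'}$, the minimum of the inner expression over $\tau\in[0,1]$ is the height at $k$ of the chord from $(j,b_j)$ to $(j',b_{j'})$. If $b_j<b_{j'}$, both this minimum and that height are at least the height for the pair $(j,r+2)$. The first formula is polynomial, so $\phi^0(c)\ge\phi(c,0)$. Hence Assumption~\ref{as:pers} holds for every coordinate, and
\begin{equation}\label{eq:minorant}
\Phi_{x_{\iota,k}}(c)\ \text{ is the $k$th term of the greatest convex minorant of }(b_1,\dots,b_{r+2}).
\end{equation}

\begin{thm}\label{thm:lp}
Suppose that plant~\eqref{eq:form} has $\cV_N=0$. Then $\lc=\uc>0$. The exponents~\eqref{eq:alpha} of its states and faults form the componentwise largest solution, with entries in $[0,1]$, of
\[
a_{\iota,r_\iota+2}=0,\qquad 2a_{\iota,k}\le a_{\iota,k-1}+a_{\iota,k+1}\ \ (2\le k\le r_\iota+1),\qquad
a_{\iota,k+1}\le a_l\ \ (l\in\mathcal N_{\iota,k}).
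\]
They are thus found by the linear program that maximises $\sum a_{\iota,k}$.
\end{thm}
\begin{proof}
By~\eqref{eq:minorant}, each $\Phi_i$ is a minimum of affine functions, so it is concave. By Theorem~\ref{thm:exist}, $\lc>0$. If $\uc\ne\lc$, then $c=\lc-\theta(\uc-\lc)$ lies in $[0,1]^m$ for small $\theta>0$. As $\lc$ is a convex combination of $c$ and $\uc$, concavity gives $\Phi(c)\le c$. Then $\lc\le c$, a contradiction.

By~\eqref{eq:minorant}, the exponents satisfy the inequalities. Conversely, given a solution $a$, put $c_{\iota,k}=\min_{l\in\mathcal N_{\iota,k}}a_l$. On each chain, $a$ is then a convex minorant of $b$, so $a_l\le\Phi_{x_l}(c)$ for every coordinate $l$. Thus $c\le\Phi(c)$, which gives $c\le\uc$ and $a_l\le\Phi_{x_l}(\uc)$.
\end{proof}

The following three cases concern real memoryless plants.

\medskip\noindent\textbf{Case 1: A fractional degree.} For any $\ell>0$, consider
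\[
\dot x_1=x_2,\quad\dot x_2=f_1,\qquad\dot x_3=x_4+\ell|x_2|,\quad\dot x_4=x_5,\quad\dot x_5=f_2,\qquad y=(x_1,x_3).
\]
The two minorants are $(1,\frac23,\frac13,0)$ and $(1,\frac23,\frac49,\frac29,0)$. So $f_2$ can be estimated to $O(\eps^{2/9})$.

This order is optimal for this fixed nonlinearity. Put $\lambda=\eps^{-1/3}$, $\Omega=\eps^{-2/9}$ and
\[
a(t)=\vartheta\eps^{2/3}(2+\sin\Omega t),\qquad x_2=a(t)\cos\lambda t,\qquad x_4=-2\ell a(t)/\pi .
\]
Then $\dot x_1=x_2$ and $\dot x_3=\ell a(t)(|\cos\lambda t|-2/\pi)$ are absolutely convergent trigonometric series. For small $\eps$, all their frequencies are at least $\lambda/2$, so they have primitives of size $O(\vartheta\eps)$. Also $\dot f_1=\ddot x_2$ and $\dot f_2=\dddot x_4$ are $O(\vartheta)$. For small fixed $\vartheta$, this is an admissible trajectory whose outputs the noise can cancel. Its fault $f_2=\ddot x_4$ oscillates with amplitude of order $\eps^{2/9}$.

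The effective relative degree is thus $7/2$. If $|x_2|$ is replaced by $x_2$, the identity $f_2=\dddot x_3-\ell\dddot x_1$ gives the better error $O(\eps^{1/4})$.

\medskip\noindent\textbf{Case 2: An exponential degree.} Take a chain $0$ of length $3$ and chains $1,\dots,m$ of length $4$. In the first row of chain $\iota\ge1$, place a nonlinearity whose argument $\xi_\iota$ is the last state of chain $\iota-1$. The minorant of chain $0$ is $(1,\frac34,\frac12,\frac14,0)$. For $c\le\frac12$, the minorant of $(1,c,1,1,1,0)$ is $(1,c,\frac{3c}4,\frac c2,\frac c4,0)$. The unique fixed point is therefore $c_\iota=2^{-\iota}$, and the last fault has exponent $2^{-m-2}$.

By Theorem~\ref{thm:main}, this exponent is exact in class (C). To remove the time dependence, add measured complex states with $\dot\theta_\iota=u_\iota$, and fix
\[
g_\iota=\ell\,\sat(\theta_\iota,|\xi_\iota|).
\]
Choosing $\theta_\iota=\vartheta w_\iota/\ell$ in both trajectories reproduces the construction of Lemma~\ref{lem:real}. Now separate real and imaginary parts. The result is a real, memoryless, time-invariant, globally Lipschitz plant of order $10m+6$ with additive input, as in~\cite{mohite}. The added states have exponent $1$, so Theorem~\ref{thm:main}(a) gives the same upper bound for it. The best error for its last pair of faults is thus of order
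\[
\eps^{1/2^{m+2}}\qquad\text{for every }\ell>0 .
\]
With constant linear couplings $g_\iota=\ell\xi_\iota$, these faults are combinations of output derivatives of order at most $2m+3$, and the error is $O(\eps^{1/(2m+4)})$. For $m=5$, the effective relative degree is $127$ instead of at most $13$.

\medskip\noindent\textbf{Case 3: Theorem~\ref{thm:main}(b) fails in class (R).} Take two chains of length $3$. In the first row of the second chain, place $g(t,\xi)$, where $\xi$ is the last state of the first chain. By~\eqref{eq:minorant}, $x_{2,2}$ has exponent $1/2$. We show that its error in class (R) is $O(\eps^{3/5})$.

Consider on $[t-T,t]$ the difference of two admissible trajectories with the same data. Removing the process noise from the linear rows gives
\[
\xi=\ddot P+O(\eps),\qquad x_{2,2}=S+O(\eps),\qquad |P|\lesssim\eps,\qquad |P^{(4)}|\le2,\qquad|\dddot S|\le2 .
\]
The Landau--Kolmogorov inequality gives $|\dddot P|\lesssim\eps^{1/4}$. Put $\Delta=\eps^{1/5}$. Since $P$ is real, the mean value theorem for second differences gives, in every interval of length $\Delta$, a point where $|\ddot P|\lesssim\eps^{3/5}$. On an adjacent subinterval of length $\eps^{3/8}$, we then have $|\xi|\lesssim\eps^{3/5}$. Integrating the first row of the second chain over this subinterval shows that the mean of $S$, and hence some value of $S$, is $O(\eps^{3/5})$.

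Take such a point in each of $[t-\Delta,t]$, $[t-3\Delta,t-2\Delta]$ and $[t-5\Delta,t-4\Delta]$. Quadratic interpolation gives $|S(t)|\lesssim\eps^{3/5}+\Delta^3\lesssim\eps^{3/5}$, as claimed. The gain arises because a real oscillation must pass near zero, where a memoryless nonlinearity cannot act.

\subsection{Plants with redundant sensors}

A \emph{simple stochastic game} is played on a directed graph with two sinks, labelled $0$ and $1$. Every other vertex has two successors and is a max, min or average vertex. The value of a vertex is the probability of reaching sink $1$ under optimal play. It equals the maximum, minimum or average of the values of the successors, according to the type of the vertex. The game is \emph{stopping} if every pair of strategies reaches a sink almost surely from every vertex. Deciding whether a value exceeds $1/2$ reduces in polynomial time to the stopping case~\cite{condon}.

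We use four kinds of blocks. Each has a distinguished state $\xi$, and its nonlinear inputs $w',w''$ have exponents $c',c''$.
\begin{enumerate}[i)]
\item \emph{Sinks.} Use a chain of length $3$ for sink $0$ and a chain of length $2$ for sink $1$, with $\xi$ the last state. By~\eqref{eq:minorant}, $\Phi_\xi=1/2$ and $\Phi_\xi=2/3$, respectively.
\item \emph{Minimum.} Use $\dot x_1=\xi+w'$, $\dot\xi=f$, $y=x_1$. Then $\Phi_\xi=\min(c',2/3)$. The argument of $w'$ consists of the distinguished states of both successors.
\item \emph{Maximum.} Use $\dot x_1=\xi+w'$, $\dot x_2=\xi+w''$, $\dot\xi=f$, $y=(x_1,x_2)$, with one successor as the argument of each input. Equation~\eqref{eq:disjoint} applies to three formulas, with values $\min(1-\tau,c')$, $\min(1-\tau,c'')$ and $2\tau$. The first two are polynomial. So $\Phi_\xi=\min\{\max(c',c''),2/3\}$.
\item \emph{Average.} Use $\dot x_1=x_2+w'$, $\dot x_2=\xi$, $\dot\xi=w''$, $y=x_1$. Equation~\eqref{eq:disjoint} applies to two formulas, with values $\min(1-2\tau,c'-\tau)$ and $c''+\tau$. The first is polynomial. If $c''\le c'\le2/3$, then
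\[
\Phi_\xi=\min\Big\{\frac{1+2c''}3,\frac{c'+c''}2\Big\}=\frac{c'+c''}2 .
\]
We drive $w'$ by an auxiliary maximum block and $w''$ by an auxiliary minimum block of the two successors. Then $c''\le c'\le2/3$ at every fixed point.
\end{enumerate}

\begin{thm}\label{thm:game}
From a stopping simple stochastic game and a vertex of value $V$, one can construct in polynomial time a plant~\eqref{eq:plant} with matrix entries in $\{0,1\}$ such that Assumption~\ref{as:obs} holds, $\lc=\uc>0$, and one actuator fault has exponent $\alpha_h=1/4+V/12$. Hence deciding whether $\alpha_h>7/24$ is at least as hard as the value problem for simple stochastic games.
\end{thm}
\begin{proof}
Connect the blocks according to the graph. Each block is observable. At a fixed point of $\Phi$, all the numbers $\Phi_\xi$ are at most $2/3$. They therefore satisfy the equations of the game with sink values $1/2$ and $2/3$, and they determine the fixed point.

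These equations have only one solution. Otherwise, consider the vertices where the difference of two solutions attains its positive maximum. This set contains no sink. It contains both successors of each of its average vertices, and at least one successor of each of its other vertices. The players could remain in it forever, contrary to the stopping property.

A vertex of value $V$ thus has exponent $a=1/2+V/6$. Let it drive the first row of one further chain of length $2$. By~\eqref{eq:minorant}, the fault of that chain has exponent $a/2$.
\end{proof}

The same blocks show that both fixed points in Theorem~\ref{thm:main} are needed. Drive one input of a maximum block by sink $0$, and the other by the block's own state $\xi$. The equation $c=\min\{\max(1/2,c),2/3\}$ holds on all of $[1/2,2/3]$. In classes (M) and (C), the best error for $\xi$ is therefore of order $\eps^{2/3}$ for small $\ell$, and of order $\eps^{1/2}$ for large $\ell$.

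\section{Conclusion}\label{sec:con}

For Lipschitz plants whose fault-augmented linear part is observable, the extreme fixed points of one piecewise affine map bound the accuracy of state and fault estimation. For nonlinearities with short memory, and for complex plants, the greatest fixed point gives the exact noise exponent at small Lipschitz constants. The least fixed point, when positive, gives it at large constants. An observer with several learning rates attains these orders without a matching condition. The examples show that an arbitrarily weak nonlinear coupling can make the effective relative degree exponentially large, and no refinement of an LMI can remove this loss.

The results concern orders of magnitude as $\eps\to0$, and the constants have not been optimised. Two questions remain open: the exact exponent of a general real memoryless plant, and the exponent at intermediate Lipschitz constants when the two fixed points differ.

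\end{document}
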